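# Quasimonotone Variational Inequality Problems with a Linear Minimization Oracle Have Deterministic Complexity Θ(n² log(1/ε)) at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feasible inexact projection methods based on Frank–Wolfe steps use two oracles: evaluation of the operator and linear minimization over the feasible set. We determine how many calls to these oracles are needed for a Lipschitz quasimonotone variational inequality on a compact convex subset of $\mathbb R^n$. For normalized data and a target gap $\varepsilon\le n^{-c_0}$, where $c_0$ is an absolute constant, the deterministic complexity is $\Theta(n^2\log(1/\varepsilon))$. The upper bound is attained by a feasible inexact projection method that needs no dual solution and no assumption on the zeros of the operator. The lower bound holds for all deterministic methods, including those that evaluate the operator at infeasible points. Randomization saves at most a factor $O(\log(n\log(1/\varepsilon)))$. In the same range, $O(n\log(1/\varepsilon))$ calls suffice if the operator is monotone on the whole space, or if exact projections are also available. Thus it is the combination of quasimonotonicity and linear minimization that costs an extra factor $n$. All bounds count oracle calls, not arithmetic operations.

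**Keywords:** variational inequality problem, inexact projection, quasimonotone mapping, linear minimization oracle, oracle complexity

## 0 Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $F$ be a continuous operator. The variational inequality problem asks for $x\in C$ with

$$\langle F(x),z-x\rangle\ge0\quad\forall z\in C.\tag{1}$$

Its solution set is denoted by $S$. The dual, or Minty, solution set $S_D$ consists of the points $x\in C$ with

$$\langle F(z),z-x\rangle\ge0\quad\forall z\in C.\tag{2}$$

One has $S_D\subset S$, with equality for pseudomonotone $F$. For quasimonotone $F$ the set $S_D$ may be empty. We call $x\in C$ an *$\varepsilon$-solution* if

$$G(x):=\max_{z\in C}\langle F(x),x-z\rangle\le\varepsilon.$$

The extragradient method [1] projects onto $C$ twice per iteration. Díaz Millán et al. [2] replaced these projections by feasible inexact ones, computed by Frank–Wolfe steps, so that $C$ is accessed only through linear minimization. Chu et al. [3] studied this scheme for Lipschitz quasimonotone operators in Hilbert space, assuming among other things that $S_D\ne\emptyset$ and that only finitely many zeros of $F$ in $C$ lie outside $S_D$. Their aim is to avoid exact projections and to relax monotonicity at the same time. We ask what this combination must cost.

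For monotone problems, methods based on linear minimization were developed by Juditsky and Nemirovski [4]. Hough [5] proved that the Frank–Wolfe iteration itself converges for $C^1$ monotone operators, and Harks [6] obtained rates on polytopes under a coercivity condition. Beyond monotonicity, Anagnostides et al. [7] combined the ellipsoid method with an extragradient step to solve Lipschitz problems with $S_D\neq\emptyset$ in time polynomial in $n$ and $\log(1/\varepsilon)$. Separation can be simulated by linear minimization [8, 9]. Nesting two optimal cutting-plane methods in this way takes on the order of $n^2\log^2(n/\varepsilon)$ calls.

It is not evident that such nesting is necessary. The classical lower bound for convex problems has order $n\log(1/\varepsilon)$ [10], and Lan's bounds for linear minimization [11] do not exceed order $n$. The recent lower bounds of Sinha [12] and Weibel et al. [13] concern online learners that must play feasible points against changing losses. We know of no earlier bound that is superlinear in $n$ for problem (1) with unrestricted queries to both oracles.

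For normalized data and $\varepsilon\le n^{-c_0}$, we prove the following bounds on the total number of calls made by deterministic methods.

| Lipschitz operator on $\mathbb R^n$ | Linear minimization and projection | Linear minimization only |
|---|---|---|
| monotone | $O(n\log(1/\varepsilon))$ | $O(n\log(1/\varepsilon))$ |
| quasimonotone | $O(n\log(1/\varepsilon))$ | $\Theta(n^2\log(1/\varepsilon))$ |

The last entry is the main result (Theorems 1 and 3). Its lower bound extends to randomized methods with the loss of a factor $\log(n\log(1/\varepsilon))$ (Theorem 4). The other entries follow from known techniques and are proved for comparison (Theorem 2).

The algorithm projects the centroid of a localization set inexactly onto $C$, in the covariance metric of that set. Because old oracle answers are reused, each projection costs $O(n)$ calls on average, independently of $\varepsilon$. For the lower bounds we construct an operator that discloses a new constraint only near a hidden hyperplane. Each hyperplane takes many linear minimizations to find, and the hyperplanes must be found one after another. Resisting oracles [10] and functions that disclose information sequentially [14] are standard tools. What is new is the way the two oracles are coupled, so that their costs multiply.

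Section 1 fixes the model and collects auxiliary facts. Section 2 presents the algorithm and the upper bounds. Section 3 constructs the hard instances and proves the lower bounds. Section 4 concludes.

## 1 Preliminaries

**Definition 1** An operator $F$ on a convex set is

(a) *monotone* if $\langle F(z)-F(x),z-x\rangle\ge0$ for all $x,z$;

(b) *pseudomonotone* if $\langle F(x),z-x\rangle\ge0$ implies $\langle F(z),z-x\rangle\ge0$;

(c) *quasimonotone* if $\langle F(x),z-x\rangle>0$ implies $\langle F(z),z-x\rangle\ge0$.

A differentiable function $f$ is *pseudoconvex* if $\langle\nabla f(x),z-x\rangle\ge0$ implies $f(z)\ge f(x)$.

**Definition 2** A *linear minimization oracle* for $C$ is a map $V$ with $V(y)\in\operatorname{argmin}_{v\in C}\langle y,v\rangle$. A *method* receives $n$ and $\varepsilon$, queries $F$ and $V$ adaptively at arbitrary vectors, and returns a point. It must work for every valid $V$. Computation between queries is unrestricted, except that randomized methods are assumed measurable. A method is *feasible* if it evaluates $F$ only in $C$.

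For a convex body $Q$, let $c_Q$ and $\Sigma_Q$ be the mean and covariance of the uniform distribution on $Q$. We use the mutually dual norms

$$\|y\|_Q=\langle y,\Sigma_Qy\rangle^{1/2},\qquad \|z\|_Q^*=\langle z,\Sigma_Q^{-1}z\rangle^{1/2}.$$

**Lemma 1** Let $X$ be uniformly distributed on a convex body $Q$.

(a) [15] A closed half-space containing $c_Q$ has probability at least $1/e$.

(b) [16] For $y\ne0$, the log-concave density of $\langle y,X\rangle$ is at most $1/\|y\|_Q$.

The volume estimate in the next lemma is due to Bertsimas and Vempala [17].

**Lemma 2** Let $Q'$ be the intersection of $Q$ with a closed half-space whose boundary contains a point $x$ with $\|x-c_Q\|_Q^*\le1/4$. Then, for all $y$,

$$\frac19\le\frac{\operatorname{vol}Q'}{\operatorname{vol}Q}\le\frac89,\qquad \|y\|_Q\le32\|y\|_{Q'},\qquad |\langle y,c_{Q'}-c_Q\rangle|\le3\|y\|_Q.$$

**Proof** By Lemma 1(b), the slab between the boundary and the parallel hyperplane through $c_Q$ has probability at most $1/4$. Both sides of the boundary therefore have probability at least $1/e-1/4>1/9$.

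Let $X'$ be uniform on $Q'$ and let $y\neq0$. The density of $\langle y,X'\rangle$ is at most $9/\|y\|_Q$. A density bounded by $A$ has variance at least $1/(12A^2)$, and $9\sqrt{12}<32$. This gives the second estimate. Finally, $\langle y,c_{Q'}-c_Q\rangle^2\le\mathbb E\langle y,X'-c_Q\rangle^2\le9\|y\|_Q^2$. ∎

The following initialization is essentially that of Betke and Henk [18].

**Lemma 3** With $2n+1$ calls to $V$ one can find the affine hull of $C$. If its dimension $n'$ is positive, one also obtains a parallelepiped $Q_0\supset C$ in this hull with $\operatorname{vol}Q_0\le(2n')^{n'}\operatorname{vol}C$.

**Proof** Obtain a point $v_0\in C$ by one call. For $k=1,\dots,n$, choose a unit vector $e_k$ orthogonal to $d_1,\dots,d_{k-1}$ and call $V(\pm e_k)$. This gives the width $\omega_k$ of $C$ in direction $e_k$. If $\omega_k=0$, put $d_k=e_k$. Otherwise one of the two answers $v$ satisfies $|\langle e_k,v-v_0\rangle|\ge\omega_k/2$, and we put $d_k=v-v_0$.

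The matrix $(\langle e_k,d_l\rangle)$ is triangular and nonsingular. The $e_k$ with $\omega_k=0$ are orthogonal to $C-v_0$, and the $d_k$ with $\omega_k>0$ belong to $C-v_0$. Hence the latter vectors form a basis of the span of $C-v_0$, and the corresponding functionals $\langle e_k,\cdot\rangle$ are coordinates on the affine hull. In these coordinates $C$ lies in a box of volume $\prod\omega_k$ and contains a simplex of volume at least $\prod\omega_k/(2^{n'}n'!)$, where the products run over the positive widths. ∎

The next lemma is a finite form of an argument of Aussel and Hadjisavvas [19].

**Lemma 4** Let $F$ be continuous and quasimonotone on $C$. Suppose that finitely many points $w_t\in C$ satisfy

$$\bigcap_t\{z\in C:\langle F(w_t),z-w_t\rangle\le0\}=\emptyset.\tag{3}$$

Then a point of $S$ can be computed from the pairs $(w_t,F(w_t))$ alone.

**Proof** The Knaster–Kuratowski–Mazurkiewicz lemma [20] states that finitely many closed sets $M_t$ have a common point if $\operatorname{conv}\{w_t:t\in I\}\subset\bigcup_{t\in I}M_t$ for every nonempty $I$. By (3), there are therefore a set $I$ and a point $x\in\operatorname{conv}\{w_t:t\in I\}$ with $\langle F(w_t),x-w_t\rangle>0$ for all $t\in I$. They can be found by solving finitely many linear programs.

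Fix $z\in C$ and put $x_s=x+s(z-x)$. For small $s>0$ the strict inequalities also hold at $x_s$. Quasimonotonicity gives $\langle F(x_s),x_s-w_t\rangle\ge0$ for $t\in I$. Taking the convex combination that represents $x$ yields $\langle F(x_s),z-x\rangle\ge0$. Letting $s\downarrow0$ proves $x\in S$. ∎

## 2 Convergence Analysis

We use the following hypotheses. The constants in the first two are normalizations, obtained by scaling $x$ and $F$.

(H1) $C$ is a nonempty compact convex subset of the unit ball of $\mathbb R^n$.

(H2) On $C$, the operator $F$ is $1$-Lipschitz and $\|F\|\le1$.

(H3) $F$ is quasimonotone on $C$, or $S_D\ne\emptyset$.

In the algorithm, $K\subset C$ always denotes the convex hull of all answers of $V$ received so far. We abbreviate $c_{Q_t}$, $\|\cdot\|_{Q_t}$ and $\|\cdot\|^*_{Q_t}$ to $c_t$, $\|\cdot\|_t$ and $\|\cdot\|_t^*$.

**Algorithm 1**

**Initialization:** Given $\varepsilon\in(0,1)$, apply Lemma 3. If $C$ is a point, return it. Otherwise work in the affine hull of $C$, whose dimension we again call $n$. Put $T=\lceil9n\ln(64n/\varepsilon^2)\rceil$ and $t=0$.

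**Step 1** (feasible inexact projection). Repeat the following.

(a) If some $x\in K$ satisfies $\|x-c_t\|_t^*\le1/4$, put $x_t=x$ and go to Step 2.

(b) Otherwise let $\bar y$ be the centroid of

$$Z_t(K)=\{y:\|y\|_t\le1,\ \langle y,v-c_t\rangle\le0\ \ \forall v\in K\},$$

and compute $\bar v=V(-\bar y)$. If $\langle\bar y,\bar v-c_t\rangle\le0$, put $Q_{t+1}=\{z\in Q_t:\langle\bar y,z-c_t\rangle\le0\}$ and go to Step 3.

**Step 2** (extragradient cut). Compute $v_t=V(F(x_t))$. If $\langle F(x_t),x_t-v_t\rangle\le\varepsilon$, return $x_t$. Otherwise put

$$w_t=x_t+\tfrac\varepsilon8(v_t-x_t),\qquad Q_{t+1}=\{z\in Q_t:\langle F(w_t),z-x_t\rangle\le0\}.$$

**Step 3.** Increase $t$ by one. If $t<T$, go to Step 1. Otherwise return the point obtained from the recorded $w_t$ by Lemma 4.

As in Ref. [7], the second evaluation in Step 2 produces a cut with a margin.

**Lemma 5** Assume (H1) and (H2), and let $0<\varepsilon<1$. If $x\in C$, $G(x)>\varepsilon$, $v=V(F(x))$ and $w=x+\frac\varepsilon8(v-x)$, then $\langle F(w),x-w\rangle>\varepsilon^2/16$.

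**Proof** We have $\langle F(w),x-v\rangle>\varepsilon-\frac\varepsilon8\|x-v\|^2\ge\varepsilon/2$. Multiply by $\varepsilon/8$. ∎

In particular, the functional that defines the cut in Step 2 is not constant on the affine hull of $C$. The main estimate is the following bound on the cumulative cost of the projections.

**Lemma 6** Under (H1) and (H2), Step 1 is well defined and terminates. Over the whole run it makes $O(nT)$ calls to $V$.

**Proof** Define

$$Y_t(K)=\{y:\|y\|_t\le1,\ \langle y,v-c_t\rangle\le1\ \ \forall v\in K\}\supset Z_t(K).$$

This set shrinks when $K$ grows. Since $Q_0$ is a parallelepiped, the oscillation of $\langle y,\cdot\rangle$ on $Q_0$ is at most $\sqrt{12n}\,\|y\|_0$. Both $Q_t$ and $K$ lie in $Q_0$, so

$$Y_t(K)\supset(12n)^{-1/2}\{y:\|y\|_0\le1\}.\tag{4}$$

Suppose that test (a) fails. By separation there is $y_0$ with $\|y_0\|_t\le1$ and $\langle y_0,v-c_t\rangle\le-1/4$ for all $v\in K$. Hence

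$$\tfrac45y_0+\tfrac15Y_t(K)\subset Z_t(K).\tag{5}$$

Thus $Z_t(K)$ is a convex body. The origin lies on its boundary, so $\bar y\ne0$.

If the call in (b) gives $\langle\bar y,\bar v-c_t\rangle>0$, adding $\bar v$ to $K$ cuts off the centroid of $Z_t(K)$. By Lemma 1(a), its volume is multiplied by at most $1-1/e$. By (4) and (5) this can happen only finitely often, so Step 1 terminates.

Let $K_t$ be the value of $K$ when iteration $t$ begins, and let $k_t$ be the number of calls in its Step 1. Applying (5) just before the last of these calls gives

$$5^{-n}\operatorname{vol}Y_t(K_{t+1})\le(1-1/e)^{k_t-1}\operatorname{vol}Y_t(K_t).\tag{6}$$

This inequality also holds if $k_t=0$. If the algorithm returns in Step 2, we let $K_{t+1}$ be the final hull and put $Q_{t+1}=Q_t$.

Lemma 2 applies to both kinds of cut. Consequently every $y\in Y_{t+1}(K_{t+1})$ satisfies $\|y\|_t\le32$ and

$$\langle y,v-c_t\rangle\le1+\langle y,c_{t+1}-c_t\rangle\le97\qquad\forall v\in K_{t+1}.$$

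Thus $Y_{t+1}(K_{t+1})\subset97\,Y_t(K_{t+1})$. With $\nu_t=\operatorname{vol}Y_t(K_t)$, inequality (6) gives

$$\nu_{t+1}\le485^n(1-1/e)^{k_t-1}\nu_t.$$

By (4), $\nu_t\ge(12n)^{-n/2}\nu_0$ for every $t$. Multiplying over the iterations, we obtain

$$\ln\frac e{e-1}\sum_t(k_t-1)\le nT\ln485+\frac n2\ln(12n)=O(nT).\qquad∎$$

**Theorem 1** Under (H1)–(H3), Algorithm 1 returns an $\varepsilon$-solution. It makes $O(n\log(2n/\varepsilon))$ evaluations of $F$, all in $C$, and $O(n^2\log(2n/\varepsilon))$ linear minimizations.

**Proof** The counts follow from Lemmas 3 and 6. A point returned in Step 2 is an $\varepsilon$-solution. Suppose that the algorithm reaches $t=T$. We show that (3) holds.

If not, let $z$ belong to the intersection in (3), and put $\beta=\varepsilon^2/32$. The set $z+\beta(C-z)$ lies in $C$, so it survives all cuts made in Step 1. For $z'\in C$ and every recorded $w_t$, Lemma 5 gives

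$$\langle F(w_t),z+\beta(z'-z)-x_t\rangle<2\beta-\varepsilon^2/16=0.$$

Hence this set lies in $Q_T$. By Lemmas 2 and 3,

$$\beta^n\le(8/9)^T(2n)^n<e^{-T/9}(2n)^n\le\beta^n,$$

a contradiction. So (3) holds, and in particular $S_D=\emptyset$. By (H3), $F$ is quasimonotone on $C$, and Lemma 4 yields an exact solution. ∎

We next show that the extra factor $n$ disappears if either difficulty is removed. Part (b) applies the accuracy certificates of Nemirovski et al. [21].

**Theorem 2** Assume (H1)–(H3). An $\varepsilon$-solution can be found deterministically with $O(n\log(2n/\varepsilon))$ oracle calls in total in each of the following cases.

(a) The metric projection $P_C$ is available as an additional oracle.

(b) $F$ is monotone and satisfies $\|F\|\le1$ on the whole unit ball $B$.

**Proof** (a) Replace Step 1 by one projection. If $P_C(c_t)=c_t$, take $x_t=c_t$. Otherwise cut with $\bar y=c_t-P_C(c_t)$. The correctness proof of Theorem 1 is unchanged.

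(b) On $D=B\times B$ define $\Phi(x,y)=(F(x)-y,\ x-V(y))$. Both $\|\Phi\|$ and the diameter of $D$ are at most $\sqrt8$. Starting from $D$, repeatedly take the centroid $p_i=(x_i,y_i)$ and keep the half-space $\langle\Phi(p_i),p-p_i\rangle\le0$. Stop if $\Phi(p_i)=0$, or when the remaining volume is below $\beta^{2n}\operatorname{vol}D$, where $\beta=\varepsilon^2/128$. By Lemma 1(a) this takes $O(n\log(2/\varepsilon))$ steps.

For every $p\in D$ we then have $\min_i\langle\Phi(p_i),p_i-p\rangle\le8\beta$. Indeed, either some $\Phi(p_i)$ is zero or some point of $p+\beta(D-p)$ has been cut off. By the minimax theorem, there are convex weights $\gamma_i$, computable from the answers, with

$$\sum_i\gamma_i\langle\Phi(p_i),p_i-p\rangle\le\varepsilon^2/16\qquad\forall p\in D.$$

For $w\in C$, $p=(w,F(w))$ and $v_i=V(y_i)$, we have

$$\langle\Phi(p_i),p_i-p\rangle=\langle F(x_i)-F(w),x_i-w\rangle+\langle y_i,w-v_i\rangle+\langle F(w),v_i-w\rangle.$$

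The first two terms are nonnegative. Hence $x=\sum_i\gamma_iv_i\in C$ satisfies $\langle F(w),x-w\rangle\le\varepsilon^2/16$ for all $w\in C$. Lemma 5 gives $G(x)\le\varepsilon$. ∎

**Remark 1** Algorithm 1 uses exact centroids and covariances, and Lemma 4 may require exponentially many linear programs. These operations make no oracle calls. We make no claim about running time.

## 3 Worst-Case Examples

Let $\mathcal Q_n$ be the class of problems that satisfy (H1) and have the following two properties:

- $F$ is quasimonotone, $1$-Lipschitz and bounded in norm by $1$ on all of $\mathbb R^n$;
- on $C$, the operator $F$ is pseudomonotone and equals the gradient of a pseudoconvex function on $\mathbb R^n$.

These problems have $S_D=S\ne\emptyset$, and every zero of $F$ in $C$ lies in $S_D$. They therefore satisfy (H1)–(H3), as well as assumptions (A1)–(A4) of Ref. [3]. Throughout this section $n\ge16$.

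We first reduce the construction of hard operators to the construction of polytopes.

**Definition 3** Let $\Lambda\ge\max\{n,N\}$. A *chain of length $N$ and size $\Lambda$* consists of a polytope $C$ in the ball $\|x\|\le\Lambda$, families $\mathcal A_1,\dots,\mathcal A_N$ of at most $\Lambda$ affine functions each, and affine functions $\lambda_1,\dots,\lambda_N$ called *locks*. All coefficients are at most $\Lambda$ in absolute value, and the following conditions hold.

(C1) Some $x^*\in C$ satisfies $\alpha(x^*)\le0$ for all $\alpha\in\bigcup_k\mathcal A_k$.

(C2) If $x\in C$ and $\alpha(x)\le1/\Lambda$ for all $\alpha\in\mathcal A_k$, then $|\lambda_k(x)|\le1$.

A point $x\in\mathbb R^n$ *opens* lock $k$ if $|\lambda_k(x)|<2$.

**Lemma 7** There is an absolute constant $\kappa\ge1$ such that every chain determines an operator $F$ with the following properties.

(a) For some $\gamma>0$ depending only on $\Lambda$, the rescaled problem with set $C/\Lambda$ and operator $\gamma F(\Lambda\,\cdot)$ belongs to $\mathcal Q_n$.

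(b) For each $k$ there is a map $F^{(k)}$, determined by $N$, $\Lambda$, $\mathcal A_1,\dots,\mathcal A_k$ and $\lambda_1,\dots,\lambda_{k-1}$, such that $F(x)=F^{(k)}(x)$ whenever $x$ does not open lock $k$.

(c) If $\varepsilon<\Lambda^{-\kappa}$ and $x/\Lambda$ is an $\varepsilon$-solution of the rescaled problem, then $x$ opens every lock.

**Proof** Write $s_+=\max\{s,0\}$ and $\chi(s)=\min\{s_+,1\}$. Put

$$g_k(x)=\sum_{\alpha\in\mathcal A_k}\alpha(x)_+^2,\qquad \Psi(t,x)=t+2N\Lambda^2\sum_{k=1}^N(t-2k+2)_+^2\,g_k(x).$$

The function $\Psi$ is $C^1$ and convex in $x$. Moreover, $\partial_t\Psi\ge1$ and $\Psi(0,x)=0$. Hence the equation $\Psi(\tau(x),x)=2N$ defines a $C^1$ function $\tau:\mathbb R^n\to(0,2N]$. Let $f=-\tau$, so that $\nabla f(x)=\nabla_x\Psi/\partial_t\Psi$, evaluated at $(\tau(x),x)$. Define

$$F=\theta\nabla f,\qquad\theta(x)=\chi(\Lambda+1-\|x\|)\prod_{k=1}^N\max\big\{\chi(2k-\tau(x)),\ \chi(2-|\lambda_k(x)|)\big\}.\tag{7}$$

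(a) Suppose that $\langle\nabla f(x),z-x\rangle\ge0$. Convexity gives $\Psi(\tau(x),z)\ge2N$, so $\tau(z)\le\tau(x)$. Thus $f$ is pseudoconvex. It also follows that $\Psi(\tau(z),x)\le2N=\Psi(\tau(z),z)$, and convexity gives $\langle\nabla f(z),x-z\rangle\le0$. Thus $\nabla f$ is pseudomonotone. Since $\theta\ge0$, the operator $F$ is quasimonotone on $\mathbb R^n$.

If $\tau(x)\ge2k-1$, the defining equation gives $g_k(x)\le\Lambda^{-2}$. By (C2),

$$x\in C,\quad\tau(x)\ge2k-1\quad\Longrightarrow\quad|\lambda_k(x)|\le1.\tag{8}$$

So every factor in (7) equals $1$ on $C$, and $F=\nabla f$ there.

On $[0,2N]\times\{\|x\|\le\Lambda+1\}$, the first derivatives of $\Psi$ are bounded and Lipschitz with constants at most a fixed power of $\Lambda$. This follows from the bounds in Definition 3 and the fact that $s_+^2$ has a Lipschitz derivative. Since $\partial_t\Psi\ge1$, the functions $\tau$, $\nabla f$ and $\theta$ are in turn bounded and Lipschitz on this ball, with constants of the same kind. The factor $\theta$ vanishes on the boundary of the ball and outside it. Hence there is an absolute $\kappa_1\ge0$ such that $\Lambda^{\kappa_1}$ bounds $\|F\|$ and the Lipschitz constant of $F$ on $\mathbb R^n$, and also bounds $\partial_t\Psi$ on the set above. Take $\gamma=\Lambda^{-\kappa_1-1}$.

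(b) For $t\le2k$, the function $\Psi$ involves only $g_1,\dots,g_k$. Let $|\lambda_k(x)|\ge2$. If $\Psi(2k,x)\le2N$, then $\tau(x)\ge2k$ and $F(x)=0$. Otherwise $\tau(x)<2k$, so $\tau(x)$ and $\nabla f(x)$ are determined by $g_1,\dots,g_k$. In that case the $k$th factor of the product in (7) equals $\chi(2k-\tau(x))$, and all later factors equal $1$. These rules define $F^{(k)}$ on all of $\mathbb R^n$.

(c) If $x\in C$ fails to open some lock, then $\tau(x)<2N-1$ by (8). By (C1), $\Psi(t,x^*)=t$ for all $t$. Convexity gives

$$\langle F(x),x-x^*\rangle\ge\frac{2N-\tau(x)}{\partial_t\Psi(\tau(x),x)}\ge\Lambda^{-\kappa_1}.$$

Rescaling multiplies the gap by $\gamma/\Lambda$, so $\kappa=2\kappa_1+2$ works. ∎

The rescaling depends only on $\Lambda$, so we describe queries and outputs in the unscaled variables.

Our two examples share a common frame. Put

$$q=\lfloor n/16\rfloor,\qquad m=8q,\qquad r=\lfloor n/8\rfloor.$$

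We use the coordinates $u\in\mathbb R^m$ and $(a_i,b_i,s_i,z_i)$ for $1\le i\le r$. There are $m+4r\le n$ of them, and any remaining coordinates vanish on $C$.

A *word* $\sigma$ consists of $r$ blocks of $\ell$ digits each. Position $d$ of block $i$ is $[i,d]=(i-1)\ell+d$, and $\sigma|_k$ is the prefix of length $k$. For a ratio $\rho\le1/8$, put

$$\mu_{i,l}(\sigma)=\sum_{d=1}^l\rho^d\sigma_{[i,d]},\qquad\mu_i=\mu_{i,\ell},\qquad h=\rho^\ell,\qquad\Lambda=4nh^{-5},\qquad\eta=1/\Lambda.$$

The polytope $C$ is the convex hull of points $v(j,\sigma)$, one for each $j\in\{1,\dots,m\}$ and each word $\sigma$. At $v(j,\sigma)$, the component $u$ is the $j$th standard basis vector, $a_i=\mu_i(\sigma)$ and $b_i=\mu_i(\sigma)^2$. The coordinates $s_i,z_i\in[-1,1]$ are specified below.

There is a hidden word $\sigma^*$. We write $\mu^*_{i,l}=\mu_{i,l}(\sigma^*)$ and $\mu_i^*=\mu_i(\sigma^*)$, and we take $x^*=\frac1m\sum_jv(j,\sigma^*)$. Let $\mathcal B_i$ consist of the affine functions

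$$\pm(u_j-1/m)\quad(1\le j\le m),\qquad b_{i'}-2\mu_{i'}^*a_{i'}+(\mu_{i'}^*)^2\quad(i'<i).$$

All of them vanish at $x^*$.

Every $x\in C$ can be written as $x=\mathbb E\,v(j,\sigma)$ for a random pair $(j,\sigma)$, and its component $u$ is then the distribution of $j$. The functions of the second kind equal $\mathbb E(\mu_{i'}(\sigma)-\mu^*_{i'})^2$. In both examples, different blocks have $\mu$-values at least $h/2$ apart. Let $W$ be the event that $\sigma$ differs from $\sigma^*$ before block $i$. If all functions in $\mathcal B_i$ are at most $\eta$ at $x$, Markov's inequality gives

$$\Pr(W)\le4r\eta h^{-2}\le\tfrac12n\eta h^{-2}.\tag{9}$$

**Example 1** The digits are $\pm1$, and $\rho=1/8$. Blocks that first differ at position $d$ have $\mu$-values at least $\frac{12}7\rho^d\ge h$ apart. A *table* assigns a number $\zeta_j(\omega)\in[-2,2]$ to each $j$ and each string $\omega$ of fewer than $r\ell$ digits. At $v(j,\sigma)$, put

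$$(s_i,z_i)=\sum_{d=1}^\ell\rho^d\Big(\sigma_{[i,d]}-\zeta_j(\sigma|_{[i,d]-1})\Big)\big(1,\ \mu_{i,d-1}(\sigma)\big).\tag{10}$$

We require that

$$\frac1m\sum_{j=1}^m\zeta_j(\sigma^*|_{k-1})=\sigma_k^*\qquad(1\le k\le r\ell).\tag{11}$$

Thus each hidden digit is the average of $m$ table entries, while a single point $v(j,\sigma)$ involves at most one of them. Finally, put

$$\mathcal A_i=\mathcal B_i\cup\{\pm s_i,\pm z_i\},\qquad\lambda_i=4(a_i-\mu_i^*)/h\qquad(1\le i\le r).$$

**Lemma 8** If (11) holds, Example 1 is a chain of length $r$ and size $\Lambda$.

**Proof** The size bounds are immediate. By (11), $s_i=z_i=0$ at $x^*$, which gives (C1).

For (C2), consider the linear functional $\varphi=z_i-\mu_i^*s_i$. By (10),

$$\varphi(v(j,\sigma))=\sum_{d=1}^\ell\rho^d\Big(\sigma_{[i,d]}-\zeta_j(\sigma|_{[i,d]-1})\Big)\big(\mu_{i,d-1}(\sigma)-\mu_i^*\big).\tag{12}$$

Its absolute value is at most $6/49<1/2$. Put $\varphi_j=\varphi(v(j,\sigma^*))$, so that $\sum_j\varphi_j=0$.

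If $\sigma$ and $\sigma^*$ agree through block $i$, then (12) equals $\varphi_j$. Suppose instead that they first differ at position $[i,d]$, and compare the two sums.

- The terms before $d$ coincide.
- The terms at $d$ differ by $2\rho^d\sigma^*_{[i,d]}(\mu_i^*-\mu^*_{i,d-1})\ge\frac{12}7\rho^{2d}$.
- The later terms for $\sigma$ have total absolute value at most $3\cdot\frac17\cdot\frac{16}7\rho^{2d}$.
- The later terms for $\sigma^*$ have total absolute value at most $3\cdot\frac17\cdot\frac17\rho^{2d}$.

Therefore

$$\varphi(v(j,\sigma))-\varphi_j\ge\tfrac{33}{49}\rho^{2d}\ge h^2/2.\tag{13}$$

Now let $x=\mathbb E\,v(j,\sigma)$ satisfy $\alpha(x)\le\eta$ for all $\alpha\in\mathcal A_i$. Then

$$\mathbb E\big[\varphi(v(j,\sigma))-\varphi_j\big]=\varphi(x)-\sum_j(u_j-1/m)\varphi_j\le2\eta+m\eta/2\le m\eta.$$

Let $U$ be the event that $\sigma$ first differs from $\sigma^*$ in block $i$. By (13), the left side is at least $\frac12h^2\Pr(U)-\Pr(W)$. With (9) and $m\le n/2$, we obtain $\Pr(U)+\Pr(W)\le\frac52n\eta h^{-4}$. Hence

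$$|a_i-\mu_i^*|\le\tfrac27\big(\Pr(U)+\Pr(W)\big)\le n\eta h^{-4}=h/4.\qquad∎$$

**Theorem 3** There are absolute constants $c,c_0>0$ with the following property. Let $n\ge16$ and $0<\varepsilon\le n^{-c_0}$. Suppose that a deterministic method returns an $\varepsilon$-solution of every problem in $\mathcal Q_n$ and never uses more than $\varepsilon^{-c}$ evaluations of $F$. Then on some problem in $\mathcal Q_n$ it makes at least

$$c\,n^2\ln(1/\varepsilon)$$

linear minimizations.

Consequently, in this range, the optimal worst-case total number of calls for deterministic methods is $\Theta(n^2\log(1/\varepsilon))$. This holds for every class that contains $\mathcal Q_n$ and whose problems satisfy (H1)–(H3).

**Proof** Use Example 1 with $\ell=2p$, so that $\Lambda=4n2^{30p}$. Take the largest integer $p$ with $\varepsilon<\Lambda^{-\kappa}$. If $c_0$ is large, then $p\ge2$ and $p$ is at least an absolute constant times $\ln(1/\varepsilon)$. It suffices to defeat a method that makes fewer than $pqr$ calls to $V$ and at most $2^p-2$ evaluations.

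We may assume that the method obeys these budgets whatever answers it receives. Let it also evaluate $F$ at its output, and then make dummy calls to $V$ until there are exactly $pqr$ such calls. Divide the run into $r$ phases of $p$ rounds each, where a round ends with its $q$th call to $V$. The adversary maintains a partly filled table and a prefix $\omega$ of $\sigma^*$, both initially empty. When phase $i$ begins, $\omega$ consists of $i-1$ complete blocks.

*Evaluations.* During phase $i$, the adversary answers with $F^{(i)}$. This map depends only on $\mu_1^*,\dots,\mu_{i-1}^*$, which are already fixed.

*Linear minimizations.* Given $y$, the adversary minimizes $\langle y,v(j,\sigma)\rangle$ over $j$, over $\sigma$, and over all completions of the table with entries in $[-2,2]$. Condition (11) is not imposed in this minimization. It returns a minimizer $v(j,\sigma)$ and fixes the entries $\zeta_j(\sigma|_k)$, $0\le k<r\ell$, at the values used. A repeated query receives its earlier answer. However the table is completed later, the returned point belongs to $C$ and minimizes $\langle y,\cdot\rangle$ over $C$.

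*Extending the prefix.* Say that an answer $v(j,\sigma)$ *begins with* $\omega$ if $\omega$ is a prefix of $\sigma$. Suppose that at most $2q=m/4$ answers begin with the current $\omega$. Then at most $m/4$ of the entries $\zeta_j(\omega)$ are fixed, and their sum lies in $[-m/2,m/2]$. The remaining entries can be given any sum in $[-3m/2,3m/2]$. The adversary can therefore append either digit to $\omega$ and fill in these entries so that (11) holds for the new digit.

We maintain the invariant that at most $q$ answers begin with $\omega$ when a round starts. When the round ends there are at most $2q$. For one of the two extensions of $\omega$, at most $q$ answers begin with that extension. The adversary chooses it, and the invariant is restored.

After the last round of phase $i$, the first $p$ digits of block $i$ are fixed. The $2^p$ completions of this block have $\mu$-values at least $h$ apart. Each evaluation point of this phase therefore opens lock $i$ for at most one completion. There are fewer than $2^p$ such points, so for some completion none of them opens the lock. The adversary appends its $p$ digits one at a time. This is possible, and preserves the invariant, because at most $q$ answers begin with each of these prefixes.

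After phase $r$, set all unfilled entries to zero. By Lemma 8 the result is a chain. All answers of $V$ are valid for it. By Lemma 7(b), all evaluations agree with its operator. The output was evaluated in some phase $i$ and does not open lock $i$. By Lemma 7(c) it is not an $\varepsilon$-solution. This proves the first assertion.

Finally, enlarge $c_0$ so that $\varepsilon^{-c}\ge n^2\ln(1/\varepsilon)$ throughout the stated range. The lower bound on the total number of calls follows, and Theorem 1 gives the matching upper bound. ∎

A randomized method could estimate the averages in (11) by sampling. The second example prevents this by making each lock sensitive to every one of $m$ independent entries.

**Example 2** The digits are $0,\dots,M-1$, where $M\ge2$, and $\rho=M^{-3}$. The table has entries $\zeta_j(\omega)\in[0,1]$, indexed by the nonempty strings $\omega$ of at most $r\ell$ digits. At $v(j,\sigma)$, put

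$$s_i=\sum_{d=1}^\ell\rho^d\zeta_j(\sigma|_{[i,d]}),\qquad z_i=0.$$

No relation between the table and $\sigma^*$ is imposed. For $k=[i,l]$, define

$$R_l=M\rho^{l+1},\qquad t_{k,j}=\sum_{d=1}^l\rho^d\zeta_j(\sigma^*|_{[i,d]}),\qquad \bar t_k=\frac1m\sum_jt_{k,j},$$

$$\mathcal A_k=\mathcal B_i\cup\big\{b_i-2\mu^*_{i,l}a_i+(\mu^*_{i,l})^2-R_l^2\big\},\qquad\lambda_k=\frac{s_i-\bar t_k}{10R_l}.$$

**Lemma 9** Example 2 is a chain of length $N=r\ell$ and size $\Lambda$.

**Proof** We have $R_l\ge h^2$, and the size bounds follow. The digits after position $l$ of a block contribute between $0$ and $R_l$ to its $\mu$-value. This gives (C1). It also shows that if block $i$ of $\sigma$ first differs from block $i$ of $\sigma^*$ at a position $d\le l$, then

$$|\mu_i(\sigma)-\mu^*_{i,l}|\ge\rho^d-R_d\ge\rho^d/2.$$

In particular, the separation used in (9) holds.

Let $x=\mathbb E\,v(j,\sigma)$ satisfy $\alpha(x)\le\eta$ for all $\alpha\in\mathcal A_k$, where $k=[i,l]$. Outside the event $W$, the $s_i$-coordinate of $v(j,\sigma)$ differs from $t_{k,j}$ by at most

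$$4|\mu_i(\sigma)-\mu^*_{i,l}|+R_l.$$

Indeed, the difference is at most $2\rho^d$ if the first wrong digit has position $d\le l$ in block $i$, and at most $2\rho^{l+1}$ otherwise. On $W$ the difference is at most $1$.

The last function in $\mathcal A_k$ gives $\mathbb E|\mu_i(\sigma)-\mu^*_{i,l}|\le(R_l^2+\eta)^{1/2}\le2R_l$. Also $|\mathbb E\,t_{k,j}-\bar t_k|\le m\eta$. Using (9), we conclude that

$$|s_i-\bar t_k|\le9R_l+\Pr(W)+m\eta\le9R_l+n\eta h^{-2}\le10R_l.\qquad∎$$

**Theorem 4** There are absolute constants $c,c_0>0$ with the following property. Let $n\ge16$ and $0<\varepsilon\le n^{-c_0}$. Suppose that a randomized method returns an $\varepsilon$-solution with probability at least $1/2$ on every problem in $\mathcal Q_n$. Then its worst-case total number of oracle calls is at least

$$c\,\frac{n^2\ln(1/\varepsilon)}{\ln\big(n\ln(1/\varepsilon)\big)}.$$

**Proof** Put $L=\ln(1/\varepsilon)$ and use Example 2 with $M=\lceil(nL)^4\rceil$. Take the largest $\ell$ for which $\Lambda=4nM^{15\ell}$ satisfies $\varepsilon<\Lambda^{-\kappa}$. If $c_0$ is large, then $1\le\ell\le L$, and $\ell$ is at least an absolute constant times $L/\ln(nL)$. It suffices to defeat a method that makes fewer than $mN$ calls. As before, we enforce this budget for all answers and add an evaluation at the output.

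Choose all digits of $\sigma^*$ and all table entries independently and uniformly. Let $V$ return the first minimizer in a fixed ordering of the pairs $(j,\sigma)$. Fix the random seed of the method. Consider two kinds of event.

- $E_{k,j}$: an evaluation opens lock $k$ while no answer $v(j,\sigma)$ beginning with $\sigma^*|_k$ has been returned.
- $E'_k$, for $k<N$: an answer beginning with $\sigma^*|_{k+1}$ is returned while no evaluation has opened lock $k$.

To bound $\Pr(E_{k,j})$, condition on $\sigma^*$ and on all entries except $\zeta=\zeta_j(\sigma^*|_k)$. Consider an auxiliary run in which $F$ is replaced by $F^{(k)}$, and $V$ ignores the pairs $(j,\sigma)$ with this $j$ and with $\sigma|_k=\sigma^*|_k$. This run does not depend on $\zeta$. By Lemma 7(b), it agrees with the true run until such a pair is returned or lock $k$ is opened. Hence $E_{k,j}$ implies that one of its at most $mN$ evaluation points opens lock $k$.

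The coefficient of $\zeta$ in $\bar t_k$ is $\rho^l/m$, where $k=[i,l]$. A fixed point therefore opens the lock only if $\zeta$ lies in an interval of length $40R_lm/\rho^l=40m/M^2$. Thus

$$\Pr(E_{k,j})\le40m^2N/M^2.$$

To bound $\Pr(E'_k)$, consider the auxiliary run with $F^{(k)}$ and the true oracle $V$. It does not depend on the digit $\sigma^*_{k+1}$, and it agrees with the true run until lock $k$ is opened. Each of its answers has the correct digit in position $k+1$ with probability $1/M$. Thus $\Pr(E'_k)\le mN/M$.

Since $m\le n$ and $N\le nL$, the union of all these events has probability at most

$$\frac{40m^3N^2}{M^2}+\frac{mN^2}M\le\frac{40}{n^3}+\frac1n<\frac12.$$

Suppose that none of them occurs and that lock $N$ is opened. Before the first opening of any lock $k$, there must be $m$ answers beginning with $\sigma^*|_k$, one for each $j$. If $k>1$, all of them come after the first opening of lock $k-1$. Descending from $k=N$, we find $N$ disjoint groups of $m$ calls to $V$, which exceeds the budget.

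By Lemma 7(c), the success probability is therefore below $1/2$ for every seed. Averaging over the seed, we obtain a fixed problem and oracle on which it is below $1/2$. ∎

**Remark 2** The lower bounds hold in any Hilbert space that contains $\mathbb R^n$: compose $F$ with the orthogonal projection onto $\mathbb R^n$, which also makes it weakly continuous.

The hard operators vanish at many points outside $C$, as quasimonotonicity permits. This is how infeasible evaluations are prevented from revealing the next constraint. A feasible method cannot distinguish $F$ from $\nabla f$. For feasible methods, Theorems 3 and 4 therefore also hold for gradients of pseudoconvex functions on $\mathbb R^n$ that satisfy (H2).

## 4 Conclusions

For normalized Lipschitz quasimonotone variational inequalities in $\mathbb R^n$, accessed through operator values and linear minimization, the deterministic oracle complexity is $\Theta(n^2\log(1/\varepsilon))$ when $\varepsilon\le n^{-c_0}$. A feasible inexact projection method attains this order, even when no dual solution exists. Monotonicity on the whole space, or access to exact projections, lowers the complexity by a factor of order $n$.

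Two questions remain open here. For randomized methods, our upper and lower bounds differ by a factor $\log(n\log(1/\varepsilon))$. We also have not decided whether infeasible evaluations can beat the quadratic bound when the operator is pseudomonotone on the whole space.
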